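# Monotone trajectories for measurable Lagrange functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study autonomous, exponentially discounted control problems with one state variable and a Borel measurable Lagrange function. If this function is concave at zero velocity for almost every state, and the set of trajectories is closed under cycle operations and admissible monotone limits, then every trajectory, optimal or not, is matched or beaten by a monotone one. For problems constrained only through the Lagrange function and a state interval, we drop concavity altogether. We characterise the Lagrange functions for which every solvable problem of this kind has a monotone maximiser, and those for which all maximisers are monotone. Unless the Lagrange function has a plateau, the latter property holds for all but countably many discount rates.

---

A discounting planner who steers a single state variable rarely gains by turning back. Hartl (1987) showed this for problems with a unique solution. The most general result known to us is due to Jaakkola and Wagener (2026). They assume that the trajectories are equi-Lipschitz and that the Lagrange function is upper semi-continuous and concave in the velocity. They prove that if there is a maximiser, then there is a monotone one, and that under strict concavity all maximisers are monotone. Earlier arguments for more special models are in Wagener (2003) and Akao et al. (2025).

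There is a parallel literature on undiscounted problems with a finite horizon and fixed end points, whose solutions need not be monotone. Fusco et al. (1998) obtained existence results for integrands that are convex only at zero velocity. Ornelas (2007) and Cupini and Marcelli (2011) established piecewise monotonicity properties under weak regularity assumptions. We borrow the condition at zero velocity from this literature, and call it concavity at rest.

Our first theorem contains both theorems of Jaakkola and Wagener. It needs no Lipschitz bound, no semi-continuity and no maximiser, and it needs concavity only at rest. Its conclusion is also stronger: every trajectory is weakly dominated by a monotone one. The proof replaces a given trajectory by a lottery over monotone trajectories and computes the expected gain exactly.

The second theorem concerns problems constrained only through the Lagrange function and a state interval. For this class it replaces concavity and strict concavity by conditions that are necessary and sufficient. The third theorem deduces that, apart from one explicit degeneracy, non-monotone maximisers occur for at most countably many discount rates. The fourth shows that concavity at rest, together with the usual semi-continuity and boundedness conditions, guarantees that a monotone maximiser exists.

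## 1 Context

Throughout, $r>0$ and $L:\mathbb R\times\mathbb R\to\mathbb R\cup\{-\infty\}$ is Borel measurable. A *path* is a locally absolutely continuous function $x:[0,\infty)\to\mathbb R$. It is *admissible* if the integral

$$J(x)=\int_0^\infty L(x(t),\dot x(t))\,e^{-rt}\,\mathrm dt \tag{1}$$

converges absolutely. Monotonicity is meant in the weak sense.

A *cycle* of $x$ is an interval $[a,b]$ with $a<b$ and $x(a)=x(b)$. *Removing* it gives the path equal to $x(t)$ for $t<a$ and to $x(t+b-a)$ afterwards. *Repeating* it gives the path equal to $x(t)$ for $t<b$ and to $x(t-b+a)$ afterwards. Every non-monotone path has a cycle on which it is not constant.

We maximise $J$ over a set $\mathcal X$ of admissible paths, called *trajectories*.

**Assumption 1.** *The set $\mathcal X$ has the following properties.*

*(i) Removing or repeating a cycle of a trajectory gives a trajectory.*

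*(ii) A monotone admissible path that is a locally uniform limit of trajectories is a trajectory.*

The main example is the set $\mathcal X(S,x_0)$ of all admissible paths that start at $x_0$ and stay in a closed, possibly unbounded, interval $S$. We call maximisation over such a set a *standard problem*. Constraints on the velocity are expressed by letting $L$ take the value $-\infty$.

We say that $L$ is *concave at rest* at the state $\xi$ if

$$L(\xi,0)\ \ge\ \frac{wL(\xi,v)-vL(\xi,w)}{w-v}\qquad\text{for all } v<0<w. \tag{2}$$

It is *strictly* concave at rest if the inequality is strict whenever its right hand side is finite.

**Assumption 2.** *The function $L$ is concave at rest at almost every state.*

In economic terms, standing still is no worse than oscillating rapidly. This holds for $L(\xi,v)=g(\xi)-k(v)$ with any adjustment cost satisfying $k\ge k(0)=0$, including fixed costs.

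The following theorem is proved in Section 3.

**Theorem 1.** *Under Assumptions 1 and 2, for every $x\in\mathcal X$ there is a monotone $y\in\mathcal X$ with $y(0)=x(0)$ and $J(y)\ge J(x)$. If $L$ is strictly concave at rest at almost every state and $x$ is not monotone, then $y$ can be chosen such that $J(y)>J(x)$.*

The hypotheses of Jaakkola and Wagener (2026) imply Assumptions 1 and 2, so their two theorems follow by taking $x$ to be a maximiser.

For finite continuous $L$, Assumption 2 is also necessary for the first conclusion to hold for all $\mathcal X$. Suppose that (2) fails for some $\xi,v,w$. Let $\mathcal X$ consist of the paths from $\xi$ that stay in $[\xi,\xi+\varepsilon]$ and have velocities in $[v,w]$. As $\varepsilon\to0$, the value of the path that crosses this interval alternately with velocities $w$ and $v$ tends to $1/r$ times the right hand side of (2). Monotone trajectories satisfy $\int|\dot y|\,\mathrm dt\le\varepsilon$, so their values tend uniformly to the smaller number $L(\xi,0)/r$.

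If we ask only about maximisers, much less than Assumption 2 is needed. Let $I$ be a compact interval of positive length and $\phi:I\to\mathbb R$ a continuous function. Set $\phi'=0$ where the derivative does not exist, and define the *loss*

$$D(\xi,v)=r\phi(\xi)-\phi'(\xi)v-L(\xi,v).$$

We call $I$ *neutral* if there is an absolutely continuous $\phi$ such that:

- **(N1)** $D(\xi,0)\ge0$ for all $\xi\in I$, and $D(\xi,\cdot)\ge0$ for almost all $\xi\in I$;
- **(N2)** there are Borel functions $w_+>0$ and $w_-<0$ on $I$, with $1/w_\pm$ integrable, such that $D(\xi,w_\pm(\xi))=0$ for almost all $\xi\in I$.

The function $\phi$ is then unique, by Lemma 7 below, and subintervals of $I$ are neutral as well.

A neutral interval can be crossed in either direction without loss. Let $\Theta_\pm(I)$ be the supremum of the crossing times $\int_I\mathrm d\xi/|w_\pm|$ over all $w_\pm$ as in (N2). A neutral interval is *restless* if $D(\xi,0)>0$ for all $\xi\in I$ and at least one of $\Theta_+(I)$ and $\Theta_-(I)$ is finite. For $L\equiv0$ every compact interval is neutral and none is restless. For $L=-(v^2-1)^2$ all are restless.

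**Theorem 2.** *Let $L$ be Borel measurable and $r>0$.*

*(i) All maximisers of all standard problems are monotone if and only if there is no neutral interval.*

*(ii) Every standard problem that has a maximiser has a monotone maximiser if and only if there is no restless interval.*

*For a given $S$, the 'if' parts only require that $S$ contains no such interval.*

A *plateau* is an interval of positive length for which there is $c\in\mathbb R$ with the following property: for almost every $\xi$ in the interval, $L(\xi,\cdot)$ has maximum $c$ and attains it at both a positive and a negative velocity. This notion does not involve $r$.

**Theorem 3.** *If $L$ has no plateau, then for all but countably many $r>0$, all maximisers of all standard problems are monotone.*

The exceptional set can contain any given sequence of rates $r_n$. Take $L=g(\xi)-v$, where $g$ has slope $r_n$ on $[n,n+1]$. This interval is neutral for the rate $r_n$, with $\phi=g/r_n$.

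As an illustration, consider capital accumulation with utility $u$, production $f$ and depreciation rate $\delta$. Here $L(\xi,v)=u(f(\xi)-\delta\xi-v)$ if the argument of $u$ lies in $[0,f(\xi)]$, and $L=-\infty$ otherwise. If $u$ is concave, Theorem 1 applies to every Borel function $f$, so production may be unbounded or jump at thresholds. If $u$ is strictly increasing, there is no plateau, and Theorem 3 applies without any concavity or continuity of $u$ or $f$.

Our last result gives existence.

**Theorem 4.** *On $S\times\mathbb R$, let $L$ be upper semi-continuous, bounded above, and equal to $-\infty$ for $|v|>C$, where $C$ is a constant. Let $L$ be concave at rest at every state in $S$. If $\mathcal X(S,x_0)$ is not empty, it contains a monotone maximiser.*

## 2 Erasing cycles

We write $\lambda$ for Lebesgue measure, and we use three standard facts. For the first two, see Leoni (2009, Chapter 3).

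First, for a path $x$ and a Borel function $g\ge0$, the *area formula* states that

$$\int g(t)\,|\dot x(t)|\,\mathrm dt=\int\sum_{t:\,x(t)=\xi}g(t)\,\mathrm d\xi .$$

Consequently $\dot x=0$ almost everywhere on the preimage of a null set. Moreover, almost every level $\xi$ is *regular*: its preimage is locally finite, avoids any null set of times fixed in advance, and consists of times at which $\dot x$ exists and is not zero. Successive crossings of a regular level have opposite directions.

Second, an absolutely continuous function with almost everywhere positive derivative has an absolutely continuous inverse. In particular, if $w>0$ and $1/w$ is integrable on $[\alpha,\beta]$, the inverse of $\xi\mapsto\int_\alpha^\xi 1/w$ crosses this interval and solves $\dot z=w(z)$ almost everywhere. Negative $w$ is treated by reflection.

Third, the *selection theorem* states that the projection of a Borel set $B\subset\mathbb R^2$ on the first axis is Lebesgue measurable and carries a Lebesgue measurable function with graph in $B$ (Kechris, 1995, Theorems 18.1 and 21.10). After discarding a null set, this function is Borel.

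We begin by removing infinitely many cycles at once.

**Lemma 1.** *Let $x$ be admissible, and let $[a_j,b_j)$ be countably many disjoint intervals of finite total length with $x(a_j)=x(b_j)$. Let $K$ be the complement of their union in $[0,\infty)$, and set $\kappa(t)=\lambda(K\cap[0,t])$.*

*Then $\kappa$ maps $K$ onto $[0,\infty)$, preserving measure. There is an admissible path $z$ with $z(\kappa(t))=x(t)$ for all $t\in K$ and $\dot z(\kappa(t))=\dot x(t)$ for almost all $t\in K$. The paths $z_n$ obtained by removing the first $n$ cycles converge locally uniformly to $z$, and $J(z_n)\to J(z)$.*

*Proof.* The point $\sigma(s)=\max\kappa^{-1}(s)$ lies in $K$, and $\lambda\{t\in K:\kappa(t)\le s\}=\kappa(\sigma(s))=s$. This gives the first claim. Only countably many fibres of $\kappa$ are not singletons, so $\sigma(\kappa(t))=t$ for almost all $t\in K$.

Set $z(s)=x(0)+\int_0^s\dot x\circ\sigma$. Then for all $t$

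$$z(\kappa(t))=x(0)+\int_{K\cap[0,t]}\dot x .$$

For $t\in K$ this equals $x(t)$, because $\dot x$ integrates to zero over each cycle.

The same formula holds for $z_n$, with the corresponding $K_n\supset K$ and $\kappa_n\ge\kappa$. As $\lambda(K_n\setminus K)\to0$, both $\kappa_n-\kappa$ and $z_n\circ\kappa_n-z\circ\kappa$ tend to zero locally uniformly. By continuity of $z$, so does $(z_n-z)\circ\kappa_n$, and hence $z_n-z$.

Finally, $J(z_n)=\int_{K_n}L(x,\dot x)e^{-r\kappa_n}\,\mathrm dt$, and likewise for $z$. Since $t-\kappa(t)$ is bounded, $z$ is admissible and dominated convergence applies. □

Fix an admissible path $x$, and translate the state so that $x(0)=0$. We erase the cycles of $x$ in the order in which they close, as in the loop erasure of Lawler (1980). Introduce the *return time*

$$\rho(t)=\inf\{s>t:|x(s)|\le|x(t)|\}\in[t,\infty].$$

If $\rho(t)$ is finite, then $x(\rho(t))=x(t)$ by continuity. The times that survive until $T$ form the sets

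$$E_T=\{t<T:\rho(t)>T\}\quad(T<\infty),\qquad E_\infty=\{t:\rho(t)=\infty\}.$$

For $t<T<\infty$, we have $t\in E_T$ if and only if $|x(s)|>|x(t)|$ for all $s\in(t,T]$.

**Lemma 2.** *(i) For finite $T$, the path $x$ is monotone on $E_T\cup\{T\}$, and $[0,T)\setminus E_T$ is a disjoint union of intervals $[a_j,b_j)$ with $x(a_j)=x(b_j)$.*

*(ii) If $t\in E_T$, where $T\le\infty$, then $E_T\cap[0,t)=E_t$. If $\rho(t)<\infty$, then $E_{\rho(t)}=E_t$.*

*Proof.* On $E_T\cup\{T\}$ the function $|x|$ increases. If $t\in E_T$, then $x$ has no zero in $(t,T]$, so $x(t)x(T)\ge0$. This gives monotonicity.

The function $m(t)=\min_{[t,T]}|x|$ is continuous and non-decreasing. A time $t<T$ is in $E_T$ exactly if $m(s)>m(t)$ for all $s\in(t,T]$. We therefore take for $[a_j,b_j]$ the maximal intervals of positive length on which $m$ is constant. If $|x(t)|>m(t)$, then $0<t<T$ and $m$ is constant near $t$. Hence $|x|=m$ at $a_j$ and $b_j$. Either this common value is zero, or $x$ has no zero in $[a_j,b_j]$. In both cases $x(a_j)=x(b_j)$.

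For (ii), let $t\in E_T$ or $T=\rho(t)<\infty$. Then $|x|\ge|x(t)|$ between $t$ and $T$, which gives $E_T\cap[0,t)=E_t$. In the second case also $|x(T)|=|x(t)|$, so no point of $[t,T)$ is in $E_T$. □

By (i), the function $\rho$ is Borel. For finite $T$, define the surviving time and the erased time as

$$\ell(T)=\lambda(E_T),\qquad A(T)=T-\ell(T)=\lambda\{t:\rho(t)\le T\}.$$

The Stieltjes measure $\mathrm dA$ is the image under $\rho$ of Lebesgue measure on $R=\{t:\rho(t)<\infty\}$.

For each finite $T$, at most one $t<T$ has $\rho(t)=T$. Indeed, two such times $t<t'$ would give $|x(t')|>|x(t)|=|x(T)|=|x(t')|$. Hence $A$ is continuous. We define a probability measure $\mu$ on $[0,\infty]$ by

$$\mu((T,\infty])=e^{-rA(T)}.$$

It equals $re^{-rA}\,\mathrm dA$ on $[0,\infty)$, and it has an atom at infinity exactly if $A(\infty)=\lambda(R)$ is finite.

For finite $T$, Lemma 1 with $K=E_T\cup[T,\infty)$ gives a path $z_T$ that moves monotonically from $x(0)$ to $x(T)$ during $[0,\ell(T)]$. Stopping it there gives the monotone path

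$$y_T(s)=z_T(\min\{s,\ell(T)\}).$$

If $\lambda(R)$ is finite, there are $T_n\in E_\infty$ increasing to infinity. Applying Lemma 2 to each $T_n$ shows that $x$ is monotone on $E_\infty$, and that $R$ is a disjoint union of intervals as in Lemma 1. That lemma, with $K=E_\infty$, gives a monotone admissible path $y_\infty$.

The next lemma uses the device of Jaakkola and Wagener (2026) of approximating a state of rest by a small repeated cycle.

**Lemma 3.** *If $x\in\mathcal X$ and Assumption 1(i) holds, then for $\mu$-almost every $T$ the path $y_T$ is a locally uniform limit of trajectories.*

*Proof.* For $T=\infty$ this follows from Lemma 1.

If $T=\rho(t)$ is finite and $\rho(T)>T$, then $t<T$, and $T$ is a strict local minimiser of $|x|$. There are only countably many such points, and $\mathrm dA$ has no atoms. Hence $\rho(T)=T$ for $\mu$-almost every finite $T$.

Fix such a $T$ and $\varepsilon>0$. There is $s>T$ such that $x(s)$ lies weakly between $0$ and $x(T)$, and $|x-x(T)|<\varepsilon$ on $[T,s]$. Let $z_n\in\mathcal X$ be the approximations of $z_T$ from Lemma 1. Since $\kappa_n(T)$ decreases to $\ell(T)$, for large $n$ we have $|z_n-y_T|<\varepsilon$ on $[0,\kappa_n(s)]$.

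By the intermediate value theorem, $z_n(a)=x(s)$ for some $a\le\kappa_n(T)$. Thus $[a,\kappa_n(s)]$ is a cycle of $z_n$. We have $|y_T-x(T)|<2\varepsilon$ at $a$, and by monotonicity on all of $[a,\infty)$. The cycle therefore stays within $3\varepsilon$ of $x(T)$. Repeating it gives trajectories that are within $5\varepsilon$ of $y_T$ on arbitrarily long initial intervals. □

## 3 Under concavity at rest, monotone trajectories dominate

*Proof of Theorem 1.* We draw $T$ according to $\mu$ and compare the expected value of $y_T$ with $J(x)$. Write $P(t)=L(x(t),\dot x(t))$ and $Q(t)=L(x(t),0)$. Since $\rho(t)\ge t$, the function $Pe^{-r\rho}$ is integrable on $R$.

**Lemma 4.** *The negative part of $Qe^{-r\rho}$ is integrable on $R$, and*

$$\int_R Qe^{-r\rho}\,\mathrm dt\ \ge\ \int_R Pe^{-r\rho}\,\mathrm dt .$$

*The inequality is strict if $x$ is not monotone and $L$ is strictly concave at rest at almost every state.*

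*Proof.* Where $\dot x=0$ we have $P=Q$, so it suffices to consider $R_1=R\cap\{\dot x\ne0\}$.

Let $\xi\ne0$ be a regular level, with crossing times $t_1<t_2<\dots$, at which we may assume $P$ to be finite. The path moves away from $0$ at the odd crossings and towards $0$ at the even ones. Hence $\rho(t_{2i-1})=\rho(t_{2i})=t_{2i}$, while a final unpaired crossing is not in $R$. For Borel $g\ge0$, the area formula gives

$$\int_{R_1}ge^{-r\rho}\,\mathrm dt=\int\sum_i e^{-rt_{2i}}\left[\frac{g(t_{2i-1})}{|\dot x(t_{2i-1})|}+\frac{g(t_{2i})}{|\dot x(t_{2i})|}\right]\mathrm d\xi. \tag{3}$$

The two velocities in a bracket have opposite signs, and (2) can be written as

$$\frac{L(\xi,0)}{|v|}+\frac{L(\xi,0)}{w}\ \ge\ \frac{L(\xi,v)}{|v|}+\frac{L(\xi,w)}{w}.$$

So for almost every $\xi$, each bracket is at least as large for $g=Q$ as for $g=P$. As $Q$ has the same value at both times, the bracket for the negative part of $Q$ is at most that for the negative part of $P$. This proves the integrability claim. Equation (3) then extends to $g=P$ and $g=Q$, and the inequality follows.

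If $x$ is not monotone, it visits all levels in some interval at least twice. For almost all of these the sum in (3) is not empty, which gives the last claim. □

By Lemma 2(ii), a time $t\in E_T$ corresponds to the time $\ell(t)$ of $y_T$. Therefore

$$J(y_T)=\int_{E_T}P(t)e^{-r\ell(t)}\,\mathrm dt+\frac1r\,Q(T)e^{-r\ell(T)}, \tag{4}$$

where the last term is absent if $T=\infty$. The path $y_T$ is admissible unless that term equals $-\infty$.

If $t\in R$, then $t\in E_T$ exactly when $t<T<\rho(t)$. Moreover $\ell(\rho(t))=\ell(t)$, by Lemma 2(ii). Since $\ell(T)+A(T)=T$, we find

$$e^{-r\ell(t)}\mu\{T:t\in E_T\}=e^{-r\ell(t)}\left(e^{-rA(t)}-e^{-rA(\rho(t))}\right)=e^{-rt}-e^{-r\rho(t)}.$$

If $t\notin R$, then $t\in E_T$ exactly when $T\in(t,\infty]$, and the left hand side equals $e^{-rt}$. By Fubini's theorem, the first term of (4) is $\mu$-integrable, with mean $J(x)-\int_RPe^{-r\rho}\,\mathrm dt$.

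As $Q(\rho(t))=Q(t)$ on $R$, the second term has mean

$$\int_{[0,\infty)}Q(T)e^{-rT}\,\mathrm dA(T)=\int_RQe^{-r\rho}\,\mathrm dt .$$

Adding the two means gives the identity

$$\int J(y_T)\,\mathrm d\mu(T)=J(x)+\int_R\big(L(x,0)-L(x,\dot x)\big)e^{-r\rho}\,\mathrm dt. \tag{5}$$

By Lemma 4, the last integral lies in $[0,\infty]$. Hence $J(y_T)\ge J(x)$ on a set of positive $\mu$-measure. For $T$ in this set, $y_T$ is admissible, and by Lemma 3 and Assumption 1(ii) almost all of these paths are trajectories.

In the strict case the last integral in (5) is positive, and the same argument gives $J(y_T)>J(x)$. □

## 4 Non-monotone maximisers require neutral intervals

*Proof of Theorem 2.* We first record a substitution rule. Let $g$ be an integrable Borel function on $I$ and let $z:[s,t]\to I$ be absolutely continuous. If the positive part of $g(z)\dot z$ is integrable, then so is its negative part, and

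$$\int_s^tg(z)\dot z=\int_{z(s)}^{z(t)}g . \tag{6}$$

Indeed, the number of upward minus the number of downward crossings of a regular level equals the sign of $z(t)-z(s)$ if the level lies between $z(s)$ and $z(t)$, and is zero otherwise. By the area formula, the integral of the negative part exceeds that of the positive part by at most $\int_I|g|$, and their difference is given by (6).

This rule allows the usual verification argument.

**Lemma 5.** *Let $\phi$ be absolutely continuous on $I$ and let $z$ be a path in $I$. Suppose that either*

*(a) condition (N1) holds and $z$ is admissible, or*

*(b) $D(z,\dot z)$ is essentially bounded, and $z$ is monotone, or periodic and piecewise monotone.*

*Then $z$ is admissible and*

$$J(z)=\phi(z(0))-\int_0^\infty D(z,\dot z)e^{-rt}\,\mathrm dt. \tag{7}$$

*In case (a), moreover, $D(z,\dot z)\ge0$ almost everywhere.*

*Proof.* In case (a), the loss is non-negative almost everywhere because $\dot z=0$ almost everywhere on the preimage of the exceptional set in (N1). Hence $\phi'(z)\dot z\le r\phi(z)-L(z,\dot z)$, and the right hand side is locally integrable.

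In case (b), the integral of $|\phi'(z)\dot z|$ over each monotone piece is at most $\int_I|\phi'|$. As $L=r\phi-\phi'v-D$, the path is admissible.

In both cases, (6) shows that $\phi(z)e^{-rt}$ is locally absolutely continuous with derivative $-(L+D)(z,\dot z)e^{-rt}$. Since $\phi$ is bounded, integration gives (7). □

Let $V(\xi)$ be the supremum of $J$ over $\mathcal X(S,\xi)$. If $x$ maximises $J$ over $\mathcal X(S,x_0)$, none of its tails can be improved, so

$$W(t):=J(x(t+\cdot))=V(x(t)).$$

The function $W$ is locally absolutely continuous, with $\dot W=rW-L(x,\dot x)$ almost everywhere. It takes equal values at the two ends of a cycle. This recovers Hartl's observation that removing a cycle from a maximiser gives a maximiser.

**Lemma 6.** *If a maximiser $x$ in $\mathcal X(S,x_0)$ is not constant on a cycle $[a,b]$, then $I=x([a,b])$ is neutral, with $\phi=V|_I$.*

*Proof.* The function $\phi$ is continuous, because $\phi\circ x=W$ is continuous and $[a,b]$ is compact. Comparison with constant paths gives $D(\xi,0)\ge0$ on $I$.

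Let $\xi\ne x(a)$ be a regular level whose preimage avoids the times at which the equation for $\dot W$ fails. Let $x(t)=\xi$ with $t\in(a,b)$. As $\dot x(t)\ne0$, every level near $\xi$ is attained at a time near $t$. Taking difference quotients shows that $\phi'(\xi)$ exists and equals $\dot W(t)/\dot x(t)$. At all such times, therefore,

$$\dot W=\phi'(x)\dot x\qquad\text{and}\qquad D(x,\dot x)=0. \tag{8}$$

These times make up almost all of $[a,b]\cap\{\dot x\ne0\}$, and the area formula gives $\int_I|\phi'|\le\int_a^b|\dot W|<\infty$.

Almost everywhere on $[a,b]\cap\{\dot x=0\}$ we have $\dot W=D(x,0)\ge0$. Thus $\dot W\ge\phi'(x)\dot x$ almost everywhere on $[a,b]$. Both sides integrate to zero over the cycle, the right hand side by (6), so they are equal almost everywhere. Using (6) again,

$$\phi(x(t))-\phi(x(a))=\int_{x(a)}^{x(t)}\phi'\qquad(a\le t\le b).$$

Hence $\phi$ is absolutely continuous.

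Almost every level in $I$ is crossed in both directions during the cycle. Use the selection theorem to choose one crossing in each direction, and let $w_\pm(\xi)$ be their velocities. The area formula gives $\int_I\mathrm d\xi/|w_\pm|\le b-a$. Together with (8), this proves (N2).

Suppose that (N1) fails. The selection theorem then gives a Borel set $B\subset I$ of positive measure and a Borel function $v\ne0$ on $B$ with $D(\xi,v(\xi))<0$. After shrinking $B$, we may assume that $1/v$ and $D(\xi,v(\xi))$ are bounded and that $v$ has one sign, say positive. Replace $w_+$ by $v$ on $B$. Let $z$ be the periodic path that crosses $I$ upward with this modified velocity and downward with velocity $w_-$. Its loss is essentially bounded, non-positive almost everywhere, and negative on a set of positive measure. By Lemma 5, $J(z)>V(z(0))$, a contradiction. □

Lemma 6 proves the 'if' part of (i). Conversely, let $I=[\alpha,\beta]$ be neutral and $x_0\in I$. The periodic path from $x_0$ that crosses $I$ alternately with velocities $w_+$ and $w_-$ has zero loss. By Lemma 5, it is a non-monotone maximiser in $\mathcal X(I,x_0)$, and every maximiser in this set has zero loss almost everywhere. This proves (i).

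Suppose next that $I$ is restless. By symmetry we may assume that $\Theta_+(I)<\infty$. We have just seen that $\mathcal X(I,\alpha)$ contains a maximiser. A monotone maximiser $y$ would be non-decreasing with zero loss. Since $D(\cdot,0)>0$, it would satisfy $\dot y>0$ almost everywhere. For any $t>0$, take the function equal to $\dot y\circ y^{-1}$ almost everywhere on $[\alpha,y(t)]$, and to $w_+$ elsewhere. It is an upward velocity as in (N2), with crossing time at least $t$. This contradicts $\Theta_+(I)<\infty$, and proves the 'only if' part of (ii).

Finally, suppose that $S$ contains no restless interval, and let $x$ be a non-monotone maximiser in $\mathcal X(S,x_0)$. By Lemma 6, its range contains a neutral interval $I=[\alpha,\beta]$ with $\phi=V|_I$. Passing to a subinterval, we may assume that $x_0\notin I$, and by symmetry that $x_0<\alpha$.

There is a non-decreasing path $p$ in $I$ with zero loss. If $D(\xi,0)=0$ for some $\xi\in I$, take $p\equiv\xi$. Otherwise $\Theta_+$ is infinite for every subinterval of $I$, as none is restless. In that case, divide $[\alpha,\beta)$ into infinitely many consecutive intervals, and let $p$ cross each without loss in at least one unit of time. In both cases Lemma 5 gives $J(p)=V(p(0))$.

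Choose $T$ with $x(T)=p(0)$. Removing finitely many cycles from $x$ preserves optimality, so by Lemma 1 the path $z_T$ of Section 2 is a maximiser. It increases from $x_0$ to $p(0)$ during $[0,\ell(T)]$. Continuing from there with $p$ gives a monotone maximiser. □

*Proof of Theorem 3.* We compare different discount rates on the same interval.

**Lemma 7.** *If $I$ is neutral for the rates $r_1$ and $r_2$, with functions $\phi_1$ and $\phi_2$, then $r_1\phi_1=r_2\phi_2$, and $\phi_1'=\phi_2'$ almost everywhere.*

*Proof.* For almost every $\xi$, each of the affine functions $v\mapsto r_i\phi_i(\xi)-\phi_i'(\xi)v$ majorises $L(\xi,\cdot)$ and touches it on both sides of $0$. Their difference is thus non-positive at two points enclosing $0$, and non-negative at two points enclosing $0$. It therefore vanishes at $0$, and then identically. □

Suppose that for the rate $r$ some standard problem has a non-monotone maximiser. By Theorem 2, some interval with rational end points is neutral for $r$. If the same interval were neutral for two different rates, Lemma 7 would give $(r_1-r_2)\phi_1'=0$ almost everywhere. Then $\phi_1$ would be constant, and by (N1) and (N2) the interval would be a plateau. Each of the countably many rational intervals thus accounts for at most one rate. □

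## 5 For existence, concavity is needed only at rest

*Proof of Theorem 4.* We solve the concavified problem and then change the speed of its solution. This is the usual route in the undiscounted theory; see Fusco et al. (1998).

Set $L=-\infty$ outside $S\times\mathbb R$, and subtract a constant so that $L\le0$. Let $\hat L(\xi,\cdot)$ be the least concave majorant of $L(\xi,\cdot)$. By Carathéodory's theorem (Rockafellar, 1970, Corollary 17.1.5),

$$\hat L(\xi,v)=\sup\big\{\gamma L(\xi,v_1)+(1-\gamma)L(\xi,v_2)\big\},$$

where the supremum is over $\gamma\in[0,1]$ and $|v_1|,|v_2|\le C$ with $\gamma v_1+(1-\gamma)v_2=v$, and where $0\cdot(-\infty)=0$. By compactness, finite suprema are attained and $\hat L$ is upper semi-continuous.

If $L(\xi,v)<\hat L(\xi,v)$, attainment and concavity give $v_1<v<v_2$ such that $\hat L(\xi,\cdot)$ is affine on $[v_1,v_2]$ and equals $L(\xi,\cdot)$ at both end points. Concavity at rest gives $\hat L(\xi,0)=L(\xi,0)$.

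Let $\hat J$ be the objective with Lagrange function $\hat L$. On a bounded time interval, the integral of a non-positive upper semi-continuous integrand that is concave in the velocity is upper semi-continuous along uniformly convergent equi-Lipschitz sequences (Ioffe, 1977). As an infimum of such integrals, $\hat J$ is upper semi-continuous on the $C$-Lipschitz paths under locally uniform convergence. By the Arzelà–Ascoli theorem, it has a maximiser $x$ among the paths in $S$ starting at $x_0$. The maximum is finite because $\mathcal X(S,x_0)$ is not empty. By Theorem 1 we may take $x$ monotone, say non-decreasing.

Put $W(t)=\hat J(x(t+\cdot))\le0$. Since $J\le\hat J$, it suffices to find a monotone path $z$ in $S$ from $x_0$ with $J(z)\ge W(0)$. For $q>0$ set

$$G(t,q)=q\big[\hat L(x(t),\dot x(t)/q)-rW(t)\big]+\dot W(t),$$

so that $G(t,1)=0$ almost everywhere.

Let $\theta:[0,\infty)\to(0,2]$ be a Borel function with $G(t,\theta(t))\ge0$ almost everywhere. Set $\kappa(t)=\int_0^t\theta$ and $z=x\circ\kappa^{-1}$. Changing variables gives

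$$\int_0^{\kappa(t)}\hat L(z,\dot z)e^{-rs}\,\mathrm ds=W(0)-e^{-r\kappa(t)}W(t)+\int_0^tG(s,\theta(s))e^{-r\kappa(s)}\,\mathrm ds. \tag{9}$$

For rational $q\in(0,2]$ and an integer $n$, take $\theta=q$ on $\{t\le n:G(t,q)>0\}$ and $\theta=1$ elsewhere. If this set had positive measure, (9) would give $\hat J(z)>W(0)$. Hence for almost every $t$ we have $G(t,q)\le0$ for all rational $q\in(0,2]$.

Consider such a $t$ at which $G(t,1)=0$ and $L(x,\dot x)<\hat L(x,\dot x)$. Then $\dot x(t)>0$. With $v_1<\dot x(t)<v_2$ as above, $G(t,\cdot)$ is affine on $[\dot x(t)/v_2,1+\varepsilon]$ for some $\varepsilon>0$. It has an interior maximum at $1$, so it vanishes on this interval, in particular at $\dot x(t)/v_2$.

For almost every $t$ there is therefore $\theta(t)\in(0,1]$ with

$$G(t,\theta(t))=0,\qquad L\big(x(t),\dot x(t)/\theta(t)\big)=\hat L\big(x(t),\dot x(t)/\theta(t)\big).$$

By the selection theorem, $\theta$ can be taken Borel. For the resulting non-decreasing $z$, equation (9) becomes

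$$\int_0^{\kappa(t)}L(z,\dot z)e^{-rs}\,\mathrm ds=W(0)-e^{-r\kappa(t)}W(t)\ \ge\ W(0). \tag{10}$$

If $\kappa(\infty)=\infty$, this gives $J(z)\ge W(0)$.

Otherwise $z$ is $C$-Lipschitz on a bounded interval, so $x(t)$ tends to a limit $\xi\in S$. By (10), $W(t)$ tends to a finite limit $W_\infty$. The paths $x(t+\cdot)$ converge uniformly to the constant $\xi$, so semi-continuity of $\hat J$ gives $W_\infty\le\hat L(\xi,0)/r=L(\xi,0)/r$. Extending $z$ by the constant $\xi$, we obtain

$$J(z)=W(0)+e^{-r\kappa(\infty)}\big(L(\xi,0)/r-W_\infty\big)\ \ge\ W(0).\qquad\square$$
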